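\documentclass{article}
\usepackage{amssymb, amsthm, amsmath}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cR}{\mathcal R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\shrink}{shrink}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{Slow Linearized Bregman Iteration for Complex Compressive Sensing:\\ Sharp Worst-Case Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how slowly the linearized Bregman iteration can converge when it is applied to
\[
\min\{\|u\|_1: Au=f,\ u\in\C^n\}.
\]
For real data it always converges linearly. For complex data, with shrinkage of the modulus, this is false. Let $A$ be $m\times n$ of rank $m$, with $2\le m<n$, and put $d=\min(m-1,n-m)$ and $\gamma=1/(2^{d+1}-2)$. For every admissible constant step size, the distance to the limit is $O(k^{-1/2-\gamma})$ and the residual is $O(k^{-1-\gamma})$. For every $m$ and $n$, both rates are attained from the usual zero start by a problem whose solution is a single spike. Every pair of exponents of this form also occurs for real sums of sinusoids and specially chosen rows of the Fourier matrix, with step size at most one. Kicking at exact stagnations does not improve these rates. Finally, for one real sinusoid of generic phase, sampled incoherently on a grid of prime length, and step size at most one, the number of steps needed for high accuracy grows at least linearly in the threshold $\mu$, even with such kicking.
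\end{abstract}

\section{Introduction}

Let $A$ be an $m\times n$ matrix of rank $m$, where $2\le m<n$, and let $f\ne0$. The basis pursuit problem is
\begin{equation}\label{bp}
\min_u\{\|u\|_1:Au=f\},\qquad \|u\|_1=\sum_j|u_j|.
\end{equation}
The linearized Bregman iteration \cite{YOGD} starts from $u^0=v^0=0$ and sets
\begin{equation}\label{lb}
v^{k+1}=v^k+A^*(f-Au^k),\qquad u^{k+1}=\delta\shrink(v^{k+1}).
\end{equation}
Here $\mu>0$, $0<\delta<2/\|A\|^2$, and shrinkage acts on each entry by
\[
\shrink(z)=\theta(z)z,\qquad \theta(z)=\max(1-\mu/|z|,0),\quad\theta(0)=0.
\]

Osher, Mao, Dong and Yin \cite{OMDY} explained why this method can be made fast for real data. While the signs of $u^k$ stay fixed, the iterates settle at a geometric rate that does not involve $\mu$ \cite[Theorem 3.4]{OMDY}. They then stagnate, and a device called kicking jumps over the stagnation. Lai and Yin \cite{LY} later proved global linear convergence for all real $A$ and $f$.

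The last experiment of \cite{OMDY} lies outside this theory. It recovers sinusoids using rows of the inverse Fourier matrix, so the unknown is complex. That paper does not specify a complex shrinkage. We use the formula above, which is the one that belongs to the complex $\ell_1$ norm, and ask how much of the real theory survives.

For an integer $d\ge1$ put $\gamma_d=1/(2^{d+1}-2)$. Let $u^*=\lim u^k$. We say that the iteration \emph{has order $d$} if
\begin{equation}\label{order}
\|u^k-u^*\|\asymp k^{-1/2-\gamma_d},\qquad \|Au^k-f\|\asymp k^{-1-\gamma_d}\qquad(k\to\infty),
\end{equation}
where $\asymp$ means that the ratio lies between two positive constants. For $d=1,2,3$ the error behaves like $k^{-1}$, $k^{-2/3}$, $k^{-4/7}$. We prove the following.

\begin{itemize}
\item No complex problem is slower than order $\min(m-1,n-m)$ (Theorem \ref{upper}). For all $m,n$ this order is attained with a one-spike solution (Theorem \ref{spike}). The matrix in that example depends on $\delta\mu$, which may be any number $\ge3$.
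\item For each $d$, one fixed $(d+4)\times(2d+4)$ problem has order $d$ for every $\mu$ and every admissible $\delta$ (Theorem \ref{allmu}).
\item For $\delta\le1$, every order occurs for a real sum of sinusoids and suitable rows of the unitary Fourier matrix (Theorem \ref{fourier}).
\item For a single real sinusoid of generic phase, prime $n$, an incoherent sampling set, $\delta\le1$ and large $\mu$, the number of steps needed for high accuracy is at least proportional to $\mu$ (Theorem \ref{one}).
\end{itemize}
All the lower bounds remain valid when exact stagnations are removed by kicking.

Section 2 recalls earlier results and collects the basic estimates. The upper bound is proved in Section 3. Section 4 deals with kicking and gives a criterion for slow convergence, and Section 5 contains the examples.

\section{Linearized Bregman Iteration for Complex Data}

We use the real inner product $\ip{x}{y}=\operatorname{Re}\sum_j\overline{x_j}y_j$, also for scalars, and write $\cR$ for the range of $A^*$. Constants $C,c>0$ may depend on $A,f,\mu,\delta$ but not on iteration indices. Estimates containing them are meant for all sufficiently large indices.

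Cai, Osher and Shen \cite{COS} identified the limit of \eqref{lb} as the solution of
\begin{equation}\label{aug}
\min_u\Big\{\mu\|u\|_1+\frac1{2\delta}\|u\|^2:Au=f\Big\},
\end{equation}
and Yin \cite{Yin} observed that \eqref{lb} is gradient descent on the dual of \eqref{aug}. Huang, Ma and Goldfarb \cite{HMG} bounded the dual gap by $O(1/k)$, which gives an error $O(k^{-1/2})$. These arguments also apply over $\C$. The linear rate of \cite{LY} uses the polyhedral structure of the real $\ell_1$ norm.

The closest work on complex data is that of Sch\"opfer, Lorenz, Tondji and Winkler \cite{SLTW}, building on \cite{Sch}. They prove the error bound needed for linear convergence under a regularity assumption. It holds if $\cR$ meets the relative interior of the subdifferential of the objective of \eqref{aug} at $u^*$. Without that assumption they obtain the rate $O(k^{-1/2})$ for their Kaczmarz variant. Our examples show that the assumption cannot be dropped, and that for \eqref{lb} no exponent larger than $1/2$ holds in all dimensions. We know of no earlier example of sublinear convergence of \eqref{lb}.

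Our upper bound uses facial reduction \cite{BW}. Error bounds that lose a square root at each reduction step, and chains of parabolas showing that the loss is real, are known from work of Wang and Pang \cite{WP} and Sturm \cite{Stu}. The exponent $\gamma_d$ appears in the upper bound of Drusvyatskiy, Li and Wolkowicz \cite{DLW} for alternating projections. What we add is the exact worst-case number of steps for complex basis pursuit, the realization of such chains in Fourier matrices, and matching lower bounds for the particular trajectory that starts at zero.

We now record what we need from the dual formulation. Let
\[
\phi(y)=\frac\delta2\|\shrink(A^*y)\|^2-\ip fy,\qquad r^k=f-Au^k.
\]
Then $v^k=A^*y^k$, where $y^0=0$ and $y^{k+1}=y^k+r^k=y^k-\nabla\phi(y^k)$. The function $\phi$ is convex and attains its minimum, and its gradient has Lipschitz constant $\delta\|A\|^2<2$. By the standard theory of gradient descent \cite{BC}, $y^k$ converges to a minimizer, its distance to each minimizer is nonincreasing, and $\|r^k\|$ is nonincreasing. Moreover $E_k=\phi(y^k)-\min\phi$ satisfies
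\begin{equation}\label{descent}
E_k-E_{k+1}\ge c\|r^k\|^2.
\end{equation}

Let $v^*=\lim v^k$ and $h^k=v^k-v^*$, and let $S\neq\emptyset$ be the support of $u^*$. The image under $A^*$ of the set of minimizers of $\phi$ is
\[
V=\{v\in\cR:\ v_S=v_S^*,\ |v_j|\le\mu\text{ for }j\notin S\}.
\]
Since $\phi$ is convex and $A^*$ is injective,
\begin{equation}\label{convex}
E_k\le C\|r^k\|\dist(v^k,V).
\end{equation}
By duality, $-\min\phi$ is the value of \eqref{aug}. Hence
\[
E_k=\frac1{2\delta}\|u^k-u^*\|^2+\sum_{j\in S}\big(\mu|u_j^*|-\ip{v_j^k-u_j^k/\delta}{u_j^*}\big).
\]
For $j\in S$ and large $k$ we have $v_j^k=u_j^k/\delta+\mu u_j^k/|u_j^k|$. The $j$th summand then equals $\frac12\mu|u_j^*|\,\big|u_j^k/|u_j^k|-u_j^*/|u_j^*|\big|^2$. It follows that
\begin{equation}\label{basic}
E_k\asymp\|u^k-u^*\|^2,\qquad \|h_S^k\|\le C\sqrt{E_k},\qquad |v_j^k|\le\mu+C\sqrt{E_k}\quad(j\notin S).
\end{equation}

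\section{Convergence}

Off the support, the constraints that define $V$ are discs. A small violation of such a constraint permits a tangential displacement as large as the square root of the violation. The first lemma quantifies this.

\begin{lemma}\label{step}
Let $L$ be a real subspace of $\C^n$ containing every $h^k$. Let $T\supseteq S$, and let $B$ be disjoint from $T$, with $|v_j^*|=\mu$ on $B$. Suppose there are $\lambda_j>0$ such that $\sum_{j\in B}\lambda_j\ip{v_j^*}{h_j}=0$ for all $h\in L$ with $h_T=0$. Then
\[
|h_j^k|^2+|\ip{v_j^*}{h_j^k}|\le C\big(\sqrt{E_k}+\|h_T^k\|\big)\qquad(j\in B).
\]
\end{lemma}

\begin{proof}
On $L$ the linear form in the hypothesis factors through $h\mapsto h_T$, so its modulus is at most $C\|h_T\|$. By \eqref{basic},
\[
2\ip{v_j^*}{h_j^k}+|h_j^k|^2=|v_j^k|^2-\mu^2\le C\sqrt{E_k}\qquad(j\in B).
\]
Summing with weights $\lambda_j$ gives the bound on $|h_j^k|^2$. Each $\ip{v_j^*}{h_j^k}$ is at most $C\sqrt{E_k}$, and their weighted sum is at least $-C\|h_T^k\|$. This bounds each of them from below as well.
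\end{proof}

Next we count how many square roots can be lost.

\begin{lemma}\label{errorbound}
With $d=\min(m-1,n-m)$ and $P=2^{d+1}$, we have $\dist(v^k,V)\le CE_k^{1/P}$.
\end{lemma}

\begin{proof}
Let $a_j$ be the columns of $A$, and let $A_T$ be the submatrix indexed by $T$. We maintain a set $T\supseteq S$ and an integer $\ell\ge0$ with
\begin{equation}\label{inv}
\|h_T^k\|\le CE_k^{2^{-\ell-1}},\qquad \rank A_T\ge\ell+1,\qquad \dim_{\C}\ker A_T\ge\ell.
\end{equation}
Initially $T=S$ and $\ell=0$. The last two inequalities always force $\ell\le d$.

Put $\cR_T=\{h\in\cR:h_T=0\}$ and $N=\{j\notin T:|v_j^*|=\mu\}$. By Gordan's theorem of the alternative, one of the following holds.
\begin{enumerate}
\item[(i)] Some $g\in\cR_T$ has $\ip{v_j^*}{g_j}<0$ for all $j\in N$. This includes the case $N=\emptyset$.
\item[(ii)] There are a nonempty $B\subseteq N$ and $\lambda_j>0$ with $\sum_{j\in B}\lambda_j\ip{v_j^*}{h_j}=0$ on $\cR_T$.
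\end{enumerate}

In case (ii), replace $T$ by $T\cup B$. If the rank does not increase, then $h_B$ is a linear function of $h_T$ on $\cR$, and \eqref{inv} persists with the same $\ell$. If the rank increases, replace $\ell$ by $\ell+1$. The first inequality in \eqref{inv} then follows from Lemma \ref{step}. For the third, apply (ii) to both $h$ and $ih$. This gives $(\sum_B\lambda_jv_j^*a_j)^*y=0$ whenever $A_T^*y=0$. So $\sum_B\lambda_jv_j^*a_j$ lies in the complex span of the old columns, and the kernel grows.

After finitely many replacements we are in case (i). For small $t>0$, the vector $z=v^*+tg$ agrees with $v^*$ on $T$ and satisfies $|z_j|\le\mu-\eta$ off $T$, for some $\eta>0$. Choose $e^k\in\cR$ with $e_T^k=h_T^k$ and $\|e^k\|\le C\|h_T^k\|$. Then $v^k-e^k$ agrees with $v^*$ on $T$, and its other entries have modulus at most $\mu+\epsilon_k$, where $\epsilon_k=CE_k^{1/P}$. The point
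\[
\frac{\eta(v^k-e^k)+\epsilon_kz}{\eta+\epsilon_k}
\]
therefore lies in $V$, at distance $O(\epsilon_k)$ from $v^k$.
\end{proof}

\begin{theorem}\label{upper}
Let $A\in\C^{m\times n}$ have rank $m$, with $2\le m<n$, and let $d=\min(m-1,n-m)$. For all $f$, all $\mu>0$ and all $0<\delta<2/\|A\|^2$,
\[
\|u^k-u^*\|=O(k^{-1/2-\gamma_d}),\qquad\|Au^k-f\|=O(k^{-1-\gamma_d}).
\]
\end{theorem}

\begin{proof}
We may assume that $E_k>0$ for all $k$. By \eqref{descent}, \eqref{convex} and Lemma \ref{errorbound}, $E_k-E_{k+1}\ge cE_k^{2-2/P}$. The function $t^{-(1-2/P)}$ is convex, so $E_k^{-(1-2/P)}$ increases by at least a positive constant at each step. Thus $E_k=O(k^{-P/(P-2)})=O(k^{-1-2\gamma_d})$, and \eqref{basic} gives the first bound. The second follows from the monotonicity of $\|r^k\|$ and
\[
k\|r^{2k}\|^2\le\sum_{i=k}^{2k-1}\|r^i\|^2\le CE_k.\qedhere
\]
\end{proof}

\section{Kicking and Slow Convergence}

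By \emph{exact kicking} we mean that any run of steps that leave $u$ unchanged is carried out at once. This is the form of kicking for which the output is a subsequence of \eqref{lb}, as intended in \cite[Section 4]{OMDY}. It stops acting once the support has been found.

\begin{lemma}\label{nokick}
If $u_j^k\ne0$ for all $j\in S$, and $r^k\ne0$, then $u^{k+1}\ne u^k$.
\end{lemma}

\begin{proof}
Shrinkage is injective where it is nonzero. If $u^{k+1}=u^k$, then $A^*r^k=v^{k+1}-v^k$ vanishes on the support of $u^k$, which contains $S$. Hence $\|r^k\|^2=\ip{A^*r^k}{u^*-u^k}=0$.
\end{proof}

In an iteration of order $d$, exact kicking therefore saves only finitely many steps, and \eqref{order} holds for the kicked sequence too.

A sharp error bound does not by itself make a given trajectory slow, because the trajectory might approach its limit from a favorable direction. We now give conditions that rule this out.

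Suppose $f=Au^\dagger$, where $u^\dagger=\delta\shrink(v^\dagger)$ for some $v^\dagger\in\cR$. These are the optimality conditions for \eqref{aug}, so $u^*=u^\dagger$. A \emph{chain of length $d$} consists of a real subspace $L\subseteq\cR$ containing $v^\dagger$ and all $v^k$, disjoint nonempty sets $B_1,\dots,B_d$ on which $|v_j^\dagger|=\mu$, and a real linear form $w$ on $L$. With $T_\ell=S\cup B_1\cup\dots\cup B_\ell$, we require the following.
\begin{enumerate}
\item[(C1)] For $1\le\ell\le d$, if $h\in L$ vanishes on $T_{\ell-1}$, then $\sum_{j\in B_\ell}\ip{v_j^\dagger}{h_j}=0$. If $h\in L$ vanishes on $T_d$, then $h=0$.
\item[(C2)] For $2\le\ell\le d$, some $g\in\cR$ supported in $B_{\ell-1}\cup B_\ell$ has $g_j=v_j^\dagger$ on $B_\ell$ and $\ip{g_j}{v_j^\dagger}=0$ on $B_{\ell-1}$.
\item[(C3)] If $h\in L$ vanishes on $T_{d-1}$, $\ip{v_j^\dagger}{h_j}=0$ for all $j\in B_d$, and $w(h)=0$, then $h=0$.
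\item[(C4)] For large $k$, the numbers $w_k=w(v^k-v^\dagger)$ are positive and satisfy $w_{k+1}\ge(1-C\|u^k_{B_d}\|_1)w_k$.
\end{enumerate}
Condition (C2) couples tangential motion in one block to radial motion in the next. By (C4), only the entries of $u$ in the last block can reduce $w_k$. The proof shows that these entries are very small on average.

\begin{theorem}\label{chain}
If there is a chain of length $d$, then the iteration has order $d$.
\end{theorem}

\begin{proof}
Put $P=2^{d+1}$ and $\rho_k=E_k^{1/P}$, so that $\rho_k$ decreases to zero and $\gamma_d=1/(P-2)$.

\emph{Step 1: upper bounds.} The vector $h=v^*-v^\dagger\in L$ vanishes on $S$. If it vanishes on $T_{\ell-1}$, then (C1) gives $\sum_{B_\ell}|h_j|^2=\sum_{B_\ell}(|v_j^*|^2-\mu^2)\le0$. So it vanishes on $T_d$, and $v^*=v^\dagger$. Repeated use of Lemma \ref{step} now gives
\begin{equation}\label{levels}
\|h^k_{T_\ell}\|\le C\rho_k^{2^{d-\ell}}\quad(0\le\ell\le d),\qquad|\ip{v_j^\dagger}{h_j^k}|\le C\rho_k^2\quad(j\in B_d).
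\end{equation}
An injective linear map on $L$ is bounded below. Hence (C1) and (C3) imply
\begin{equation}\label{hw}
\|h^k\|\le C\rho_k,\qquad0<w_k\le C\rho_k,\qquad\|h^k\|\le C(w_k+\rho_k^2).
\end{equation}
Using the first of these in place of Lemma \ref{errorbound}, the proof of Theorem \ref{upper} yields the upper bounds in \eqref{order}.

\emph{Step 2: the last block is small on average.} Let $U_\ell^i=\|u_{B_\ell}^i\|_1$. For $2\le\ell\le d$ take $g=A^*x$ from (C2). Since $g$ vanishes on $S$,
\[
\sum_{i=k}^{l-1}\ip g{u^i}=\sum_{i=k}^{l-1}\ip g{u^i-u^*}=\ip x{y^k-y^l}\le C.
\]
On the two blocks, $u_j^i=|u_j^i|v_j^i/|v_j^i|$ and $v_j^i\to v_j^\dagger$. On $B_{\ell-1}$ we also have $\ip{g_j}{v_j^i}=\ip{g_j}{h_j^i}$. By \eqref{levels},
\[
\ip g{u^i}\ge\frac\mu2U_\ell^i-C\rho_i^{2^{d-\ell+1}}U_{\ell-1}^i.
\]
For every nonnegative nonincreasing sequence $b_i\le1$, summation by parts now gives
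\[
\sum_{i=k}^{l-1}b_iU_\ell^i\le C+C\sum_{i=k}^{l-1}b_i\rho_i^{2^{d-\ell+1}}U_{\ell-1}^i.
\]
Apply this for $\ell=d,d-1,\dots,2$, starting with $b_i=1$. The accumulated weight is $\rho_i^{2^d-2}$, and $U_1^i\le C\sqrt{E_i}=C\rho_i^{2^d}$. So $\sum U_d^i\le C+C\sum\rho_i^{P-2}$, which for $d=1$ is immediate. Since $U_d^i\to0$, (C4) gives a constant $C_1$ such that
\begin{equation}\label{logw}
\log\frac{w_k}{w_l}\le C_1+C_1\sum_{i=k}^{l-1}\rho_i^{P-2}\qquad\text{for all large }k\le l.
\end{equation}

\emph{Step 3: $w_k\asymp\rho_k$.} For $0<\eta<1$, call $i$ \emph{bad} if $w_i<\eta\rho_i$. If $i$ is large and bad, and $\rho_i\le\eta$, then $\|h^i\|\le C\eta\rho_i$ by \eqref{hw}. From \eqref{descent} and \eqref{convex},
\[
\log\frac{\rho_i}{\rho_{i+1}}\ge\frac{E_i-E_{i+1}}{PE_i}\ge c\eta^{-2}\rho_i^{P-2},
\]
with $c$ independent of $\eta$. Fix $\eta$ with $c\eta^{-2}\ge C_1$. Then fix $k_1$ so that $\rho_{k_1}\le\eta$ and all the estimates above hold from $k_1$ on.

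Given $l>k_1$, let $k$ be the last index in $[k_1,l)$ that is not bad, or $k=k_1$ if there is none. All indices strictly between $k$ and $l$ are bad, so \eqref{logw} gives $\log(w_k/w_l)\le2C_1+\log(\rho_k/\rho_l)$. Therefore
\[
w_l/\rho_l\ge e^{-2C_1}\min(\eta,\,w_{k_1}/\rho_{k_1}).
\]

\emph{Step 4: lower bounds.} By Step 3 and \eqref{logw},
\[
\log\frac{\rho_k}{\rho_l}\le C+C_1\sum_{i=k}^{l-1}\rho_i^{P-2}\qquad(k_1\le k\le l).
\]
For large $l$, let $k$ be the last index in $[k_1,l]$ with $\rho_k\ge l^{-\gamma_d}$. The first term of the sum is at most $1$ and every other term is at most $1/l$. So the sum is at most $2$, and $\rho_l\ge cl^{-\gamma_d}$. Finally, $\|u^l-u^*\|\ge c\rho_l^{P/2}$ by \eqref{basic}, and $\|r^l\|\ge c\rho_l^{P-1}$ by \eqref{convex} and \eqref{hw}. These are the lower bounds in \eqref{order}.
\end{proof}

\section{Examples}

In the first two examples we define $A$ through the injective complex linear map $y\mapsto v=A^*y$. Each entry of $v$ is either a coordinate of $y$ or a member of a pair
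\[
v_{\ell\pm}=X_\ell\pm iY_\ell,
\]
where $X_\ell,Y_\ell$ are linear forms in $y$ with real coefficients. The signal $u^\dagger$ is real and takes equal values on the two members of each pair. Then $\phi(\overline y)=\phi(y)$, so all $y^k$ are real. We take $L=A^*\mathbb R^m$ and $B_\ell=\{\ell+,\ell-\}$. At real $y$, a pair contributes $2\delta\theta_\ell(X_\ell\nabla X_\ell+Y_\ell\nabla Y_\ell)$ to $\nabla\phi$, where $\theta_\ell=\theta(v_{\ell+})$. In checking (C4) we always use
\begin{equation}\label{theta}
\delta\theta(v_j^k)\le|u_j^k|/\mu.
\end{equation}
A superscript $+$ denotes the next iterate.

\subsection{A Single Spike}

\begin{theorem}\label{spike}
Let $2\le m<n$, $d=\min(m-1,n-m)$ and $\kappa\ge3$. There are $A\in\C^{m\times n}$ of rank $m$ and a standard basis vector $u^\dagger$, the unique solution of \eqref{bp} for $f=Au^\dagger$, with the following property. For every $0<\delta<2/\|A\|^2$ and $\mu=\kappa/\delta$, the iteration converges to $u^\dagger$ and has order $d$. Thus both exponents in Theorem \ref{upper} are optimal for every $m$ and $n$.
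\end{theorem}

\begin{proof}
It suffices to construct a $(d+1)\times(2d+1)$ matrix of norm at least $1$. We can then take the direct sum with an identity matrix of size $m-d-1$, with zero data, and append $n-m-d$ zero columns.

Put $b=\kappa/(\kappa+1)\ge3/4$, $\epsilon=1/12$ and $M=\mu+1/\delta=\mu/b$. For $y=(y_0,\dots,y_d)$, let $v$ consist of $v_0=y_0$ and the pairs $1\le\ell\le d$, where
\[
X_\ell=by_0-Y_{\ell-1},\qquad Y_0=0,\qquad Y_\ell=\epsilon y_\ell\ \ (1\le\ell<d),\qquad Y_d=\epsilon(y_d+y_0).
\]
The point $y^\dagger=(M,0,\dots,0,-M)$ gives $v_0^\dagger=M$ and $v_{\ell\pm}^\dagger=\mu$, so $u^\dagger=\delta\shrink(v^\dagger)=e_0$. If $Au=f$, then $\ip{v^\dagger/M}u=1$. Since $\mu<M$, this shows that $e_0$ is the unique solution of \eqref{bp}.

Take $w=y_d$. If $h\in L$ vanishes on $T_{\ell-1}$, then its coordinates $y_0,\dots,y_{\ell-1}$ vanish, and so does $X_\ell$. As $T_d$ contains all indices, this proves (C1) and (C3). For (C2), take $g=-(\mu/\epsilon)A^*e_{\ell-1}$.

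For (C4) we use the updates
\[
y_0^+=y_0+1-\delta\shrink(y_0)-2\delta\Big(b\sum_{\ell=1}^d\theta_\ell X_\ell+\epsilon\theta_dY_d\Big),\qquad y_d^+=y_d-2\delta\epsilon\theta_dY_d.
\]
We have $\|y^k-y^\dagger\|\le\|y^\dagger\|=\sqrt2M$. Hence $|Y_\ell|\le2\epsilon M<\mu/4$ and $X_\ell>(1-\sqrt2)\mu-\mu/4>-3\mu/4$. If $\theta_\ell>0$, then $X_\ell^2+Y_\ell^2>\mu^2$, which now forces $X_\ell>3\mu/4$. So the expression in large parentheses is nonnegative.

Also $\|A\|^2\ge1+2b^2>2$, so $\delta<1$. The map $t\mapsto t+1-\delta\shrink(t)$ is therefore nondecreasing, and it fixes $M$. By induction, $y_0^k\le M$ for all $k$. Since $w_k=y_d^k+M$, we get $Y_d\le\epsilon w_k$, and thus
\[
w_{k+1}\ge(1-2\delta\epsilon^2\theta_d)w_k,\qquad w_0=M>0.
\]
This is (C4), and Theorem \ref{chain} applies.
\end{proof}

\subsection{Slow Convergence for All Parameters}

In the preceding example the matrix is tuned to $\delta\mu$. With three more rows and columns, no choice of parameters avoids the slow rate.

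\begin{theorem}\label{allmu}
For every $d\ge1$ there are a $(d+4)\times(2d+4)$ matrix $A$ of full row rank, with entries in $\{0,\pm1,\pm i,2\}$, and a vector $u^\dagger$ with nonzero entries $1,1,1,2$, such that the following holds for $f=Au^\dagger$. The vector $u^\dagger$ is the unique solution of \eqref{bp}, and for all $\mu>0$ and $0<\delta<2/\|A\|^2$ the iteration converges to $u^\dagger$ and has order $d$.
\end{theorem}

\begin{proof}
For $y=(\alpha,\beta,\tau,y_0,\dots,y_d)$, let $v$ consist of $v_\beta=\beta$, $v_\tau=\tau$ and the pairs $0\le\ell\le d$, where
\[
X_0=\alpha,\qquad X_\ell=2\alpha-\beta-Y_{\ell-1}\ \ (\ell\ge1),\qquad Y_\ell=y_\ell\ \ (\ell<d),\qquad Y_d=y_d+\tau.
\]
Let $u^\dagger_{0\pm}=u^\dagger_\tau=1$ and $u^\dagger_\beta=2$. Define $v^\dagger$ by $\alpha=\tau=\mu+1/\delta$, $\beta=\mu+2/\delta$ and $Y_0=\dots=Y_d=0$. Then $v_{\ell\pm}^\dagger=\mu$ for $\ell\ge1$, whatever the parameters, and $\delta\shrink(v^\dagger)=u^\dagger$.

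The all-ones vector lies in $\cR$, so every feasible $u$ has $\sum_ju_j=5=\|u^\dagger\|_1$. Hence the solutions of \eqref{bp} are the real nonnegative feasible vectors. A real null vector $h$ satisfies $\sum_jh_jv_j=0$ for all real $y$. The forms $\beta,\tau,X_0,\dots,X_d$ are independent, and so are $Y_0,\dots,Y_d$. Taking real and imaginary parts gives $h=0$, which proves uniqueness.

Take $w=Y_d$. If $h\in L$ vanishes on $T_{\ell-1}$, then $\alpha,\beta,\tau,y_0,\dots,y_{\ell-1}$ vanish. This gives (C1) and (C3). For (C2), take $y_{\ell-1}=-\mu$ and all other coordinates zero. Finally,
\begin{align*}
\tau^+&=\tau+1-\delta\shrink(\tau)-2\delta\theta_dY_d,\\
Y_d^+&=(1-4\delta\theta_d)Y_d+1-\delta\shrink(\tau).
\end{align*}
The coordinate $\alpha$ shows that $\|A\|^2\ge2+8d$, so $\delta<1/5$. By induction, $\tau\le\mu+1/\delta$ and $Y_d\ge0$ at every step. Thus $w_1=1$ and $w_{k+1}\ge(1-4\delta\theta_d)w_k$, which is (C4).
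\end{proof}

\subsection{Sums of Sinusoids}

From now on $A$ consists of rows of the unitary inverse Fourier matrix:
\begin{equation}\label{dft}
(Au)_t=n^{-1/2}\sum_{\xi\in\Z_n}u_\xi e^{2\pi i\xi t/n},\qquad t\in I\subset\Z_n,\quad|I|=m.
\end{equation}
The rows are orthonormal, and $A^*A$ is the orthogonal projection onto $\cR$. The sampled signal is real when $u_{-\xi}=\overline{u_\xi}$.

\begin{theorem}\label{fourier}
Let $d\ge1$, let $s\ge1$ be odd, and let $p,q\ge2s+2d+7$ be odd and coprime. Put $n=pq$ and $I=\{t:p\nmid t,\ q\nmid t\}$. For every $\mu>0$ and $0<\delta\le1$ there is a sum of $2s(d+1)$ real sinusoids whose coefficient vector $u^\dagger$ satisfies
\[
\|u^\dagger\|_\infty\le\delta\mu\,\frac{\max(p,q)-2s}s
\]
and is the unique solution of \eqref{bp} for $f=Au^\dagger$, and for which the iteration converges to $u^\dagger$ and has order $d$.
\end{theorem}

\begin{proof}
Identify $\xi$ with the cell $(\xi\bmod p,\ \xi\bmod q)$ of a $p\times q$ array. The characters with $t\notin I$ span the sums of a function of the row and a function of the column. These sums form $\ker A$, so $\cR$ consists of the arrays whose row and column sums all vanish.

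\emph{An invariant subspace.} Call the rows and columns of the array \emph{lines}, and give each line a level. Level $0$ consists of $s$ rows and $s$ columns. For $1\le\ell\le d+1$, level $\ell$ consists of four rows if $\ell$ is odd, and of four columns if $\ell$ is even. The remaining lines have level $\infty$; they include at least $s+2$ rows and $s+2$ columns. Choose each level invariant under $\xi\mapsto-\xi$.

Each line of level $1,\dots,d+1$ also gets a phase $\omega$. The four rows of a level get $1,1,-1,-1$ and the four columns of a level get $i,i,-i,-i$, arranged so that negating a line conjugates its phase.

For $1\le\ell\le d+1$, let $n_{\ell j}$ be the number of lines of level $j$ that cross a given line of level $\ell$. Given real numbers $x_{\ell j}$, one for each pair with $n_{\ell j}>0$, form an array as follows. Each line of level $\ell$ contributes $\omega x_{\ell j}$ to every cell where it crosses a line of level $j$. Let $L'$ be the space of these arrays. They all satisfy $v_{-\xi}=\overline{v_\xi}$.

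Rows contribute the real parts and columns the imaginary parts, so the modulus of a cell depends only on the levels of its row and column. Hence shrinkage preserves $L'$, and it multiplies $x_{\ell j}$ by the value of $\theta$ on the corresponding cells. The phases in a level sum to zero, so the real part has zero column sums and the imaginary part has zero row sums. Hence $A^*A$ also preserves $L'$. For each $\ell$, it subtracts from the numbers $x_{\ell j}$ their mean with weights $n_{\ell j}$. All $v^k$ will therefore lie in
\[
L=L'\cap\cR=\Big\{\sum_jn_{\ell j}x_{\ell j}=0\text{ for every }\ell\Big\},
\]
provided that $u^\dagger\in L'$.

\emph{The signal.} Let $N_\ell=\sum_{j>\ell}n_{\ell j}$, so that $s+2\le N_\ell\le\max(p,q)-s$. Define $v^\dagger\in L$ by
\begin{gather*}
x_{\ell0}=-\mu N_\ell/s,\qquad x_{\ell j}=\mu\quad(j>\ell),\qquad\text{for }\ell\le d,\\
x_{d+1,0}=-\mu(s+1)/s,\qquad x_{d+1,\infty}=\mu(s+1)/N_{d+1},
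\end{gather*}
with all other coordinates zero. Put $u^\dagger=\delta\shrink(v^\dagger)$. Its support $S$ consists of the $4s(d+1)$ cells where a line of level $1,\dots,d+1$ crosses one of level $0$. These cells form $2s(d+1)$ conjugate pairs, and the bound on $\|u^\dagger\|_\infty$ follows from that on $N_\ell$.

Consider the element of $L$ with $x_{\ell0}=-1$, $x_{\ell\infty}=s/n_{\ell\infty}$ and all other coordinates zero. It equals $u_j^\dagger/|u_j^\dagger|$ on $S$ and has modulus less than $1$ elsewhere. So $u^\dagger$ solves \eqref{bp}, and every solution is supported in $S$. A null vector supported in $S$ vanishes on a whole row and a whole column of level $\infty$, and is therefore zero. This proves uniqueness.

\emph{The chain.} For $1\le\ell\le d$, let $B_\ell$ be the set of cells where a line of level $\ell$ crosses a line of higher level. There $v^\dagger$ is $\mu$ times the phase of the line of level $\ell$. Let $w=x_{d+1,d}$.

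If $h\in L$ vanishes on $T_{\ell-1}$, then $x_{\ell j}=0$ for $j<\ell$. Consequently
\[
\sum_{\xi\in B_\ell}\ip{v_\xi^\dagger}{h_\xi}=4\mu\sum_{j>\ell}n_{\ell j}x_{\ell j}=0.
\]
If $h$ vanishes on $T_d$, only $x_{d+1,\infty}$ remains, and it is zero by the definition of $L$. This proves (C1). For (C2), take $x_{\ell j}=\mu$ for $j>\ell$, $x_{\ell,\ell-1}=-\mu N_\ell/4$, and all other coordinates zero. Under the hypotheses of (C3), all $x_{dj}$ and $x_{d+1,d}$ vanish. Then $h$ vanishes on $T_d$, and $h=0$.

For (C4), drop the index $d+1$ from $x_{d+1,j}$ and $n_{d+1,j}$, and let $\theta_j$ be the corresponding value of $\theta$. Put $Z=-x_0$ and $Z^\dagger=\mu(s+1)/s$, and let
\[
\zeta=\delta\shrink(Z^\dagger)-\delta\shrink(Z),\qquad\sigma=\frac{s\zeta+\delta\sum_{j\ne0}n_j\theta_jx_j}{\sum_jn_j}.
\]
The update $v^+=v+A^*A(u^\dagger-u)$ reads
\[
Z^+=Z+\zeta-\sigma,\qquad x_j^+=(1-\delta\theta_j)x_j+\sigma\quad(j\ne0).
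\]
Suppose that $Z\le Z^\dagger$ and $x_j\ge0$ for all $j\ne0$, as is true initially. Then $\zeta\ge0$ and $\sigma\ge0$. Since $\delta\le1$, we have $Z+\zeta\le Z^\dagger$ and $\delta\theta_j<1$, so both properties persist. At the first step $\sigma>0$. Hence $w_1>0$ and $w_{k+1}\ge(1-\delta\theta_d)w_k$. Here $\theta_d$ is the value of $\theta$ on cells of $B_d$, so (C4) follows from \eqref{theta}.
\end{proof}

Two separate regimes are of interest. With $s=1$ and $p,q\to\infty$, the signal has only $2(d+1)$ sinusoids, and the coherence $1/(\min(p,q)-1)$ of $A$ tends to zero. With $p=2s+2d+7$, $q=p+2$ and $s\to\infty$, the signal has $O(d\sqrt n)$ nonzero coefficients and $\delta\mu/\|u^\dagger\|_\infty\to\infty$. In both regimes the fraction of observed samples tends to one.

\subsection{One Sinusoid and Random Samples}

The examples so far are degenerate by design. The curvature of the discs also has a cost in typical problems: the phase of a recovered coefficient can need a number of steps proportional to $\mu$ to settle. For $A$ as in \eqref{dft}, let $K(\xi)=m^{-1}\sum_{t\in I}e^{2\pi i\xi t/n}$.

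\begin{theorem}\label{one}
Assume that $|K(\eta)|\le1/8$ for all $\eta\ne0$. Let $2\xi\ne0$ in $\Z_n$, let the only nonzero entries of $u^\dagger$ be $u^\dagger_\xi=a$ and $u^\dagger_{-\xi}=\overline a$, and put
\[
f=Au^\dagger,\qquad\chi=|\operatorname{Im}(a^2K(2\xi))|/|a|^2.
\]
If $0<\delta\le1$ and $\delta\mu\ge6|a|$, then the iteration converges to $u^\dagger$. After $N$ steps, with or without exact kicking, its output $u$ satisfies
\[
\frac{\|u-u^\dagger\|}{\|u^\dagger\|}\ge\frac\chi3\exp\Big(-\frac{7m|a|}{n\mu}N\Big).
\]
\end{theorem}

\begin{proof}
Rescale $a$ and $\mu$ so that $|a|=1$, and put $M=\mu+1/\delta\le7\mu/6$. Write $K(-2\xi)=\nu e^{2i\psi}$ with $0\le\nu\le1/8$, and $a=e^{i\psi}(a_1+ia_2)$ with $a_1,a_2$ real. Then $\chi=2\nu|a_1a_2|$.

If a vector has entries $x,\overline x$ at $\xi,-\xi$ and is zero elsewhere, then entry $\xi$ of its image under $A^*A$ is $Gx=\frac mn(x+K(-2\xi)\overline x)$. The real linear map $G$ has eigenvectors $e^{i\psi}$ and $ie^{i\psi}$, with eigenvalues $g_1=\frac mn(1+\nu)$ and $g_2=\frac mn(1-\nu)$. We have $g_1/g_2\le9/7$ and $g_1-g_2\le1/4$. Also $g_1\le1$, because $A^*A$ is a projection.

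As long as the earlier iterates $u$ are supported in $\{\pm\xi\}$, the entry $z=v_\xi$ has the form
\[
z=e^{i\psi}(a_1t_1+ia_2t_2),\qquad t_j^+=t_j+g_j(1-\delta\theta t_j),\qquad\theta=\theta(z),
\]
starting from $t_1=t_2=0$. Put
\[
D=t_1-t_2,\qquad W=\frac{g_1}{g_2}(M-t_2)-(M-t_1).
\]
Direct calculation gives
\begin{equation}\label{DW}
D^+=(1-\delta g_1\theta)D+(g_1-g_2)(1-\delta\theta t_2),\qquad W^+=W-\delta g_1\theta D.
\end{equation}
We claim that the support stays in $\{\pm\xi\}$ and that, at every step,
\begin{equation}\label{region}
0\le t_2\le M,\qquad D\ge0,\qquad t_1/g_1\le t_2/g_2.
\end{equation}

Assume \eqref{region} at the current step. Then $|G^{-1}z|\le M/g_2$, so the entries of $v$ outside $\{\pm\xi\}$ have modulus at most $\frac m{4n}M/g_2\le\mu/3$. Thus the current $u$ is supported in $\{\pm\xi\}$. Monotonicity of the residual gives $g_2|u_\xi-a|^2\le g_1$, so $|u_\xi|\le3$. By \eqref{theta}, $\delta\theta\le3/\mu$ and $\theta\le1/2$. Since $t_2\le|z|\le M+D$,
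\[
\delta\shrink(t_2)\le\delta\theta t_2\le\delta\shrink(|z|)\le1+\delta D.
\]
The lower bound gives $0\le t_2^+\le t_2+g_2(1-\delta\shrink(t_2))\le M$. The upper bound and \eqref{DW} give $D^+\ge(1-\frac12-\frac14)D\ge0$. Lastly, $t_2/g_2-t_1/g_1$ increases by $\delta\theta D\ge0$. This proves the claim. The residual tends to zero and $g_2>0$, so $u^k\to u^\dagger$.

For the lower bound we may assume $\chi>0$. By \eqref{region}, $W=D+(g_1/g_2-1)(M-t_2)\ge D$. Since $\delta g_1\theta\le1/2$,
\[
W^+\ge(1-\delta g_1\theta)W\ge e^{-6g_1/\mu}W\ge e^{-7m/(n\mu)}W.
\]
Moreover $W^+=W$ when $u=0$, and initially $W\ge2\nu M$.

If $u=0$, the relative error is $1$. Otherwise $z=u_\xi/\delta+\mu u_\xi/|u_\xi|$, so $|z-Ma|\le2M|u_\xi-a|$. The Cauchy--Schwarz inequality gives $|a_1a_2|W\le\frac97|z-Ma|$. Hence
\[
|u_\xi-a|\ge\frac{|a_1a_2|W}{3M}\ge\frac\chi3\exp\Big(-\frac{7m}{n\mu}N'\Big),
\]
where $N'$ counts the earlier steps of \eqref{lb} taken from a nonzero $u$. In particular the residual never vanishes. By Lemma \ref{nokick}, each of these $N'$ steps changes $u$, so exact kicking skips none of them. Thus $N'\le N$.
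\end{proof}

By Hoeffding's inequality and a union bound, a uniformly random $I$ satisfies the hypothesis on $K$ with high probability once $m$ exceeds a constant multiple of $\log n$. If $n$ is prime, no nonempty proper subset of the $n$th roots of unity sums to zero. Then $K(2\xi)\ne0$, and $\chi>0$ for all but four phases of $a$. Reaching relative error $\varepsilon<\chi/3$ takes at least
\[
\frac{n\mu}{7m|a|}\log\frac\chi{3\varepsilon}
\]
steps, although no incorrect frequency ever enters the support.

\section{Conclusion}

Linear convergence of the linearized Bregman iteration does not extend to all complex data. For $m\times n$ matrices the worst-case asymptotic error is exactly of order $k^{-1/2-\gamma_d}$, with $d=\min(m-1,n-m)$. In the slow examples the error is comparable to the residual raised to the power $(1+2\gamma_d)/(2+2\gamma_d)$. For large $d$, a stopping rule based on the residual therefore certifies, asymptotically, only about half as many digits of the solution.

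The polynomial lower bounds concern specially constructed data, while Theorem \ref{one} applies to typical sampling sets. All the results are for a constant step size, with or without exact kicking. They do not cover line searches, momentum, or kicks triggered by an approximate stagnation test, since these change the trajectory.

\end{document}
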